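# Counting and Covering: A Short Proof of the ProportionNet Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction learned from data should stay fair on valuations that it did not see in training. Kuo et al. give such a guarantee for ProportionNet, bounding expected unfairness by sample unfairness plus a covering-number term. Their proof compares the covering numbers of several function classes and then applies Rademacher complexity theory. It is carried out for one advertiser category and a uniform distance between users. In this paper, we prove the bound for arbitrary categories and distances, using only a count of terms, Markov's inequality, and a union bound. The proof also gives an explicit constant and removes the number of bidders from the coefficients.

## 1 Introduction

Auctions decide which advertisements people see, including those for jobs, housing, and credit. Myerson [8] found the revenue-maximizing way to sell one item, but no comparable solution is known for many items. Dütting et al. [3] therefore proposed RegretNet, which learns an auction from sampled valuations. Kuo et al. [6] introduced ProportionNet, which also penalizes the auction for treating similar users differently.

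That penalty is measured on the training sample. **Does a small penalty on the sample imply a small penalty in expectation?** The main theorem of [6] says that it does, simultaneously for every auction in a class with small covering numbers.

The theorem has a short explanation. Total unfairness is bounded, and each allocation probability appears in only a few of its terms. Nearby auctions therefore have nearly equal unfairness, so it is enough to test one auction from each ball of a cover.

**Our contributions.**

- We give an elementary proof of the theorem of [6]. It uses one cover, introduces no auxiliary function classes, and takes no result from learning theory as given.
- The proof handles all categories and distances, and gives a sharper inequality along the way. The unspecified constant of [6] can be taken to be $m^2/4$ for $m$ items, and an example shows that this order is necessary.

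## 2 Background

We fix the model and the notion of fairness, and then review the earlier arguments.

### 2.1 Auction Model

There are $n$ bidders and $m$ items. An **allocation** is a matrix $z\in[0,1]^{n\times m}$ with $\sum_i z_{i,j}\le 1$ for every item $j$. An **auction** $(g,p)$ is a measurable map from valuation profiles $v$ to allocations $g(v)$ and payments $p(v)\in\mathbb R^n$. It is **individually rational** if truthful bidders never receive negative utility. A **sample** consists of $L$ independent draws $v^1,\dots,v^L$ from the valuation distribution.

Write $\|\cdot\|_1$ for the sum of the absolute values of all entries. As in [3, 6], the $\ell_{\infty,1}$ distance between two auctions is

$$\sup_v\big(\|g(v)-g'(v)\|_1+\|p(v)-p'(v)\|_1\big).$$

The **covering number** $\mathcal N_\infty(\mathcal M,r)$ is the least number of balls of radius $r$ that cover a nonempty class $\mathcal M$. Our proof works whether or not the centers are required to lie in $\mathcal M$.

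### 2.2 Fairness

In an ad auction, the bidders are advertisers and the items are users. The bidders are partitioned into categories $C_1,\dots,C_c$, and category $k$ comes with a distance $d^k(j,j')\ge0$ between users. **Total variation fairness**, due to Ilvento et al. [5], asks that two users' allocations within a category differ by no more than their distance. We use no property of the distances except nonnegativity.

### 2.3 Generalization for Learned Auctions

Dütting et al. [3] bound the generalization error of revenue and regret using covering numbers and Rademacher complexity. Kuo et al. [6] adapt that argument to unfairness, and theirs is the only earlier proof of the theorem that we know. It has three stages:

1. Covering numbers are transferred from auctions to allocation rules, then to vectors of itemwise unfairness, and then to total unfairness.
2. The last cover is converted into a bound on empirical Rademacher complexity by Massart's lemma.
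3. The Rademacher generalization theorem [11, Theorem 26.5] is applied. That theorem in turn rests on symmetrization and McDiarmid's inequality.

Applying a tail bound directly to a finite cover is a classical alternative; see Cucker and Smale [1]. The closest use that we know is by Duan et al. [2, Appendix E], who combine a general covering lemma with covering estimates for payment and regret classes. They do not treat unfairness. In other related work, Rothblum and Yona [10] prove generalization of metric fairness for predictors, and Peri et al. [9] learn fairness constraints for auctions from examples.

### 2.4 Our Work

We take the classical direct route and claim no new probabilistic technique. The tail bound that we need is a weak form of Hoeffding's inequality [4], and we include the short proof of it used by Maurer [7]. Like [6], we use the fact that taking a positive part is 1-Lipschitz.

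Our simplification is to treat total unfairness as a single function of the allocation matrix and to change one entry at a time. Counting the affected terms replaces the first stage above, and a union bound over the auctions themselves replaces the other two.

## 3 Methodology

### 3.1 Fairness Constraint

Let $x_+=\max(x,0)$. ProportionNet measures the **unfairness** to user $j$ by

$$\operatorname{unf}_j(z)=\sum_{j'=1}^m\sum_{k=1}^c T_{j,j',k}(z),\qquad T_{j,j',k}(z)=\Big(\sum_{i\in C_k}(z_{i,j}-z_{i,j'})_+-d^k(j,j')\Big)_+ .$$

The total unfairness is $U(z)=\sum_{j=1}^m\operatorname{unf}_j(z)$. These formulas make sense for every real matrix $z$, and the terms with $j=j'$ vanish.

### 3.2 Generalization Bound

The quantity to be controlled is the **gap** between expected and sample unfairness,

$$G(g)=\mathbb E_v\big[U(g(v))\big]-\frac1L\sum_{\ell=1}^L U(g(v^\ell)).$$

The following is Theorem 1 of [6], with its constant made explicit. Logarithms are natural.

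**Theorem 1.** *Fix any categories and distances, a class $\mathcal M$ of auctions, and $\delta\in(0,1)$. Put $C=m^2/4$ and $\Delta_L=\inf_{\epsilon>0}\phi(\epsilon)$, where*

$$\phi(\epsilon)=(nm^2+\epsilon)\sqrt{\frac{2\log\mathcal N_\infty(\mathcal M,\frac{\epsilon}{2m^3})}{L}}+\epsilon .$$

*Then, with probability at least $1-\delta$ over the sample, all $(g,p)\in\mathcal M$ satisfy*

$$G(g)\le 2\Delta_L+4C\sqrt{\frac{2\log(4/\delta)}{L}} .$$

The complete proof is in Appendix A.1. The statement in [6] also assumes individual rationality, which we do not need.

In [6], $C$ is an unspecified distribution-independent constant. It enters through the Rademacher theorem as an upper bound on the loss, and the bound on $U$ used there is $nm^2$. Our value is smaller, and Appendix A.2 shows that no value of lower order than $m^2$ is possible.

## 4 Ethical Impact

Theorem 1 controls an average penalty under the training distribution. It does not certify any single outcome or protect against a change in that distribution. It also takes the distances between users as given, and choosing them is a policy decision.

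## 5 Conclusions & Future Technical Work

The generalization guarantee for ProportionNet follows from two properties of its penalty: it is bounded, and it is Lipschitz in the allocation. The same proof applies to any other penalty with these properties. Since covering numbers of neural networks can be very large, a useful next step would be a guarantee that reflects the auctions that training actually finds.

## A Appendix

### A.1 Generalization Bound for Unfairness

**Theorem 1 (restated).** *With probability at least $1-\delta$, all $(g,p)\in\mathcal M$ satisfy*

$$G(g)\le 2\Delta_L+m^2\sqrt{2\log(4/\delta)/L}.$$

*Proof.*

**Step 1. Counting terms.** For an allocation $z$, each ordered pair $(j,j')$ contributes at most $\sum_k\sum_{i\in C_k}z_{i,j}\le1$ to $U(z)$. Hence $0\le U(z)\le m^2$.

The entry $z_{i,j}$ affects only the $2(m-1)$ terms $T_{j,j',k}$ and $T_{j',j,k}$ with $j'\ne j$ and $i\in C_k$. Each of them is 1-Lipschitz in that entry, because $x\mapsto x_+$ is 1-Lipschitz. Changing the entries one at a time gives

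$$|U(z)-U(z')|\le 2(m-1)\,\|z-z'\|_1. \tag{1}$$

**Step 2. Bounding the gap of one auction.** Fix an auction $(g,p)$ and $t>0$. The variables $X_\ell=U(g(v^\ell))/m^2$ are independent, lie in $[0,1]$, and have a common mean $\mu$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E\,e^{-tX_\ell}\le 1-t\mu+t^2/2\le e^{-t\mu+t^2/2}.$$

By Markov's inequality and independence,

$$\Pr\big[G(g)\ge m^2t\big]=\Pr\big[e^{-t\sum_\ell X_\ell}\ge e^{L(-t\mu+t^2)}\big]\le e^{-Lt^2/2}. \tag{2}$$

**Step 3. Bounding the gap of all auctions.** Fix $r>0$ with $K=\mathcal N_\infty(\mathcal M,r)$ finite. Before drawing the sample, choose one member of $\mathcal M$ from each ball of a smallest cover. Every auction in $\mathcal M$ is within distance $2r$ of a chosen one. By (1), their values of $U$ differ by at most $4(m-1)r$ at every profile, so their gaps differ by at most $8(m-1)r$.

Apply (2) to the $K$ chosen auctions with $t=\sqrt{2\log(K/\delta)/L}$. By a union bound, with probability at least $1-\delta$, all $(g,p)\in\mathcal M$ satisfy

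$$G(g)\le m^2\sqrt{\frac{2\log\big(\mathcal N_\infty(\mathcal M,r)/\delta\big)}{L}}+8(m-1)r. \tag{3}$$

**Applying the bound.** It remains to weaken (3) to the stated form. We may assume $\Delta_L<\infty$. Since $\log(1/\delta)<\log(4/\delta)$, we can fix $\epsilon>0$, independently of the sample, such that

$$\phi(\epsilon)+m^2\sqrt{\frac{2\log(1/\delta)}{L}}\le \Delta_L+m^2\sqrt{\frac{2\log(4/\delta)}{L}}. \tag{4}$$

Take $r=\epsilon/(2m^3)$. Then $\mathcal N_\infty(\mathcal M,r)$ is finite because $\phi(\epsilon)$ is, and $8(m-1)r\le\epsilon$ because $4(m-1)\le m^2$. Using $\sqrt{a+b}\le\sqrt a+\sqrt b$, the right side of (3) is at most the left side of (4). This proves the theorem, even with $\Delta_L$ in place of $2\Delta_L$. ∎

### A.2 Additional Results

The following example is not needed for the proof. It shows that the constant in Theorem 1 must grow with the number of items, even for individually rational auctions.

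**Proposition 2.** *Let $n=2$ and $m\ge2$. If the conclusion of Theorem 1 holds with a constant $C$ for all distances, individually rational classes, valuation distributions, $L$, and $\delta$, then $C\ge\lfloor m^2/4\rfloor/19$.*

*Proof.* Use one category, with distance $1/2$ between distinct users, and let all item values be independent and uniform on $[0,1]$. Let $\mathcal M$ consist of a single auction that charges nothing. If $v_{1,1}\le1/2$, it gives every item to bidder 1. Otherwise it gives the first $\lfloor m/2\rfloor$ items to bidder 1 and the rest to bidder 2. This auction is individually rational, and $\Delta_L=0$.

Put $q=\lfloor m^2/4\rfloor$. In the first case $U=0$. In the second, $2q$ ordered pairs of items have different owners and each contributes $1/2$, so $U=q$. For $L=1$, the gap therefore equals $q/2$ with probability $1/2$. Taking $\delta=1/4$ forces $q/2\le4C\sqrt{2\log16}$, and the claim follows because $8\sqrt{2\log 16}<19$. ∎
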